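\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\rm(\roman*)}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem*{rmk}{Remark}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\bary}{bar}
\DeclareMathOperator{\Lip}{Lip}
\newcommand{\CAT}{\mathrm{CAT}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{Backward stochastic differential inclusions for monotone vector fields in complete $\CAT(0)$ spaces}
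\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-1.2cm}

\begin{abstract}
Let $A$ be a monotone vector field with the surjectivity condition on a complete $\CAT(0)$ space. We formulate the backward stochastic differential inclusion with drift $A$ by means of convex test functions. We prove that it has exactly one continuous square integrable solution whenever the terminal value is a square integrable functional of a Brownian motion with values in $\overline{\dom A}$. The space need not be locally compact, have a lower curvature bound, or have extendable geodesics. The field is deterministic and independent of time, but it may be set-valued, unbounded and without a potential. The solution is the limit of products of resolvents and conditional barycenters, which extends the exponential formula of Chaipunya, Kohsaka and Kumam \cite{CKK} to random data. For $A=0$, the theorem shows that a continuous martingale in the sense of Darling is determined by such a terminal value. As an application, we generate and characterize the semigroup that couples $A$ with an arbitrary It\^o diffusion having Lipschitz coefficients.

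\medskip
\noindent{\bf Keywords:} Monotone vector field, Backward stochastic differential inclusion, Martingale, Resolvent, Barycenter, $\CAT(0)$ space.

\noindent{\bf 2020 MSC:} 47H05, 47H20, 60H10, 58J65, 53C23.
\end{abstract}

\section{Introduction}

Evolution equations in $\CAT(0)$ spaces go back to Jost \cite{Jost} and Mayer \cite{Mayer}, who constructed gradient flows of convex functionals with a view to harmonic maps into singular targets. Chaipunya, Kohsaka and Kumam \cite{CKK} removed the need for a potential. They defined monotone vector fields through tangent spaces. When geodesics extend, they showed that the resolvents of such a field $A$ with the surjectivity condition generate a nonexpansive semigroup by the formula $\lim_k J_{t/k}^k$. To bring this theory back to its original purpose, one has to couple $A$ with a diffusion operator $\mathcal L$ and make sense of $\partial_tu\in\mathcal Lu-Au$ for mappings $u$ into the space. Such a system has in general no energy, so the variational methods used for the harmonic map flow (see \cite{LSSW,HZZ} for recent progress) do not apply. Its probabilistic form is the backward inclusion
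\begin{equation}\label{eq:bsdi}
dY_t\in AY_t\,dt+(\text{martingale increment}),\qquad Y_T=\xi .
\end{equation}

In linear spaces, backward equations were solved by Pardoux and Peng \cite{PP} for Lipschitz drifts and by Pardoux and R\u a\c scanu \cite{PR} for subdifferentials. On manifolds, Darling \cite{Darling} described martingales as the processes that convex functions send to submartingales. Kendall \cite{Kendall} and Picard \cite{Picard91} constructed them with prescribed terminal values, and Blache \cite{Blache} added Lipschitz drifts on suitable compact regions. In singular spaces, Sturm \cite{Sturm02} developed the discrete time theory. Sturm \cite{Sturm05} and Christiansen and Sturm \cite{CS} obtained continuous time limits under additional hypotheses. Picard \cite{Picard05} treated trees, and Arnaudon et al.\ \cite{ACNR} treated a class of simply connected planar domains.

In this paper, we give \eqref{eq:bsdi} a meaning in the spirit of Darling: each convex function of $Y$ must grow in conditional mean at least as fast as it grows along $A$. Our main result, Theorem \ref{thm:main}, applies to every complete $\CAT(0)$ space and every monotone vector field with the surjectivity condition. It states that every square integrable Brownian functional $\xi$ with values in $\overline{\dom A}$ is the terminal value of \emph{exactly one} continuous square integrable solution, and that this solution is given by a product formula.

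The two main points are uniqueness in this weak class and the generality of the drift. We know of no published uniqueness theorem for this class that covers all complete $\CAT(0)$ spaces, even when $A=0$. The corresponding statement in discrete time is false: for the uniform measure on the ends of a tripod with unit legs, every point within distance $1/3$ of the center satisfies Jensen's inequality for all convex functions. As for the drift, the theorem includes all maximally monotone operators on Hilbert spaces, with no growth or interiority condition. Unlike \cite{PP,PR,Blache}, however, we do not let the drift be random or depend on the martingale part.

The proof has two ingredients. First, concave perturbations of squared distances provide enough convex functions to force a variance inequality on every solution (Proposition \ref{prop:variance}). Second, one step of the discrete scheme satisfies a matching inequality after Gaussian smoothing (Proposition \ref{prop:step}). We combine them by doubling the variables. This device is due to Crandall and Liggett \cite{CL} and B\'enilan \cite{Benilan} in time, with refinements in \cite{CE,Kobayashi}, and to Kru\v zkov \cite{Kruzkov} in space and time. The iteration of barycenters comes from \cite{Picard94,Sturm02}. Barycentric smoothing and the parallelogram law for differentials come from Korevaar and Schoen \cite{KS93,KS97}.

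Section 2 recalls the background. Section 3 defines solutions and derives an It\^o inequality for them. Section 4 proves the product formula for periodic mappings. Section 5 contains the main theorem, and Section 6 applies it to generate semigroups.

\section{Preliminaries}

Throughout, $(H,\rho)$ is a complete $\CAT(0)$ space. We use two standard inequalities \cite{Bacak}. If $p$ is the midpoint of $x$ and $x'$, then for every $z\in H$,
\begin{equation}\label{eq:CN}
\tfrac12\rho^2(x,z)+\tfrac12\rho^2(x',z)\ge\rho^2(p,z)+\rho^2(x,p). \tag{CN}
\end{equation}
For any four points,
\begin{equation}\label{eq:quad}
\big|\rho^2(z,p)-\rho^2(z,p')-\rho^2(z',p)+\rho^2(z',p')\big|\le2\rho(p,p')\rho(z,z').
\end{equation}
Thus $\rho^2(\cdot,p)-\rho^2(\cdot,p')$ is $2\rho(p,p')$-Lipschitz.

\subsection{Monotone vector fields}

We follow \cite{CKK}. The tangent space $T_pH$ consists of the vectors $t\log_px$ with $t\ge0$ and $x\in H$, where $\log_px$ has length $\rho(p,x)$ and points towards $x$. The product $g_p$ of two vectors is the product of their lengths and the cosine of their Alexandrov angle. Angle comparison gives
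\begin{equation}\label{eq:angle}
2g_p(\log_px,\log_pq)\ge\rho^2(p,x)+\rho^2(p,q)-\rho^2(x,q).
\end{equation}
A vector field $A$ assigns a set $Ap\subset T_pH$ to each $p$. It is \emph{monotone} if
\[
g_p(\eta,\log_pq)+g_q(\eta',\log_qp)\le0\qquad(\eta\in Ap,\ \eta'\in Aq).
\]
It satisfies the \emph{surjectivity condition} if for all $\lambda>0$ and $x\in H$ there is $p$ with $\lambda^{-1}\log_px\in Ap$. Under both conditions, $p=:J_\lambda x$ is unique and the \emph{resolvent} $J_\lambda$ is nonexpansive \cite[Proposition 4.3]{CKK}.

From now on, $A$ is a monotone vector field with the surjectivity condition. We fix $o\in\dom A$ and put $D:=\overline{\dom A}$, $|Az|:=\inf_{\eta\in Az}\|\eta\|$, and
\[
\psi_{\lambda,y}(p):=\lambda^{-1}\big[\rho^2(J_\lambda y,y)+\rho^2(J_\lambda y,p)-\rho^2(y,p)\big].
\]
Parts (ii) and (iii) of the next lemma appear in \cite{CKK} for spaces with extendable geodesics.

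\begin{lem}\label{lem:res}
The following hold for $\lambda,\mu>0$, $x,y\in H$ and $z\in\dom A$.
\begin{enumerate}
\item $\psi_{\mu,x}(J_\lambda y)+\psi_{\lambda,y}(J_\mu x)\le0$.
\item $\rho(z,J_\lambda z)\le\lambda|Az|$.
\item $D$ is convex.
\end{enumerate}
\end{lem}
\begin{proof}
(i) Apply monotonicity at $J_\mu x$ and $J_\lambda y$, and then \eqref{eq:angle} to each term.

(ii) For $p=J_\lambda z$ and $\eta\in Az$, monotonicity gives $\lambda^{-1}\rho^2(p,z)\le-g_z(\eta,\log_zp)\le\|\eta\|\rho(p,z)$.

(iii) By (ii) and nonexpansivity, $J_\lambda x\to x$ as $\lambda\to0$ for all $x\in D$. Let $p$ be the midpoint of $x,x'\in D$. The upper limits of $\rho(J_\lambda p,x)$ and $\rho(J_\lambda p,x')$ are then at most $\rho(x,p)$. By \eqref{eq:CN}, $J_\lambda p\to p$, so $p\in D$.
\end{proof}

\subsection{Barycenters}

All measures, random variables and processes in $H$ are assumed to be carried by separable subsets.

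\begin{thm}[{\cite[Sections 4 and 6]{Sturm03}}]\label{thm:bar}
For a Borel probability measure $\mu$ on $H$ with finite second moment, $p\mapsto\int\rho^2(\cdot,p)\,d\mu$ has a unique minimizer $\bary\mu$. It has the following properties.
\begin{enumerate}
\item $\int\rho^2(\cdot,p)\,d\mu\ge\int\rho^2(\cdot,\bary\mu)\,d\mu+\rho^2(\bary\mu,p)$ for all $p\in H$.
\item $f(\bary\mu)\le\int f\,d\mu$ for every integrable continuous convex function $f$, and $\bary\mu$ lies in every closed convex set of full measure.
\item $\rho(\bary\mu,\bary\mu')$ is at most the $L^1$-Wasserstein distance between $\mu$ and $\mu'$.
\end{enumerate}
\end{thm}

The distance in (iii) is the infimum of $\E\rho(\xi,\xi')$ over all couplings. By Kantorovich--Rubinstein duality, it is also the supremum of $\int\ell\,d(\mu-\mu')$ over nonexpansive $\ell:H\to\R$. We write $\bary(\xi\mid\mathcal G)$ for the barycenter of the conditional law of $\xi$ given a $\sigma$-field $\mathcal G$.

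\subsection{Lipschitz mappings and Gaussian averages}

\begin{lem}[\cite{Kirchheim,KS93}]\label{lem:diff}
For a Lipschitz mapping $w:\R^n\to H$, there is a bounded measurable field $q$ of symmetric positive semidefinite matrices such that, for almost every $x$,
\[
\lim_{s\to0^+}s^{-1}\rho(w(x+s\theta),w(x))=\sqrt{\theta^\top q(x)\theta}\qquad(\forall\theta\in\R^n).
\]
\end{lem}
\begin{proof}
By Kirchheim's theorem \cite[Theorem 2]{Kirchheim}, at almost every $x$ there is a seminorm $m$ with $\rho(w(y),w(y'))=m(y-y')+o(|y-x|+|y'-x|)$. Applying \eqref{eq:quad} to the images of small parallelograms gives $m(\theta+\theta')^2+m(\theta-\theta')^2\le2m(\theta)^2+2m(\theta')^2$. Replacing $(\theta,\theta')$ by $(\theta+\theta',\theta-\theta')$ gives the reverse inequality. Hence $m^2$ is a quadratic form.
\end{proof}

Let $\nu$ be the standard Gaussian measure on $\R^n$. For a bounded Borel function $w$, put $G_\eps w(x):=\int w(x+\eps\theta)\,d\nu(\theta)$. Differentiating the kernel and using the Cauchy--Schwarz inequality gives, for $k\ge1$,
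\begin{equation}\label{eq:gauss}
|\nabla^kG_\eps w|\le C_{n,k}\,\eps^{-k}\sqrt{G_\eps(w^2)},\qquad
|\nabla^kG_\eps w|\le C_{n,k}\,\eps^{1-k}\Lip(w).
\end{equation}

By \emph{periodic} we mean invariant under $R\mathbb Z^n$, where $R>0$ is arbitrary and is fixed within each argument. Let $\cC$ be the space of continuous periodic mappings $\R^n\to H$ with the uniform metric $\rho_\infty$, and let $\cC_D$ consist of those with values in $D$. Given $\eps>0$ and a bounded Borel mapping $v:\R^n\to H$, set
\[
W[v](x,p):=G_\eps\big(\rho^2(v(\cdot),p)\big)(x),\qquad
\Psi_\lambda[v](x,p):=G_\eps\big(\psi_{\lambda,v(\cdot)}(p)\big)(x).
\]
Derivatives of these functions are always taken in $x$.

\begin{dfn}
A continuous periodic field $Q$ of symmetric positive definite matrices \emph{controls} $v$ at scale $\eps$ if
\[
|\partial_\theta G_\eps(\ell\circ v)(x)|^2\le\theta^\top Q(x)\theta
\]
for all $x,\theta\in\R^n$ and all nonexpansive $\ell:H\to\R$.
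\end{dfn}

In that case \eqref{eq:quad} yields
\begin{equation}\label{eq:control}
|\partial_\theta W[v](x,p)-\partial_\theta W[v](x,p')|\le2\rho(p,p')\sqrt{\theta^\top Q(x)\theta}.
\end{equation}

\section{Backward stochastic differential inclusions}

Let $(\F_t)$ be a filtration satisfying the usual conditions, let $B$ be an $n$-dimensional $(\F_t)$-Brownian motion starting at $0$, and let $T>0$. The filtration may be larger than the completed filtration $(\F^B_t)$ of $B$. We refer to \cite{KaSh} for real stochastic calculus.

\begin{dfn}
A \emph{test pair} $(f,\phi)$ consists of a convex function $f:H\to\R$ that is Lipschitz on bounded sets and a continuous function $\phi:H\to\R$, such that $|f|+|\phi|\le C(1+\rho^2(\cdot,o))$ for some $C$ and
\begin{equation}\label{eq:test}
f(x)\ge f(J_\mu x)+\mu\,\phi(J_\mu x)\qquad(\forall x\in H,\ \forall\mu>0).
\end{equation}
\end{dfn}

If $\gamma:[0,1]\to H$ is the geodesic from $p=J_\mu x$ to $x$, then $p=J_{s\mu}\gamma(s)$ for $0<s\le1$. By convexity, \eqref{eq:test} therefore says exactly that the directional derivative of $f$ along every $\eta\in Ap$ is at least $\phi(p)$.

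\begin{dfn}\label{dfn:sol}
A \emph{solution} on $[0,T]$ is a continuous adapted $H$-valued process $Y$ with $\E\sup_{t\le T}\rho^2(Y_t,o)<\infty$ such that
\[
f(Y_t)-\int_0^t\phi(Y_r)\,dr
\]
is a submartingale for every test pair $(f,\phi)$. It solves \eqref{eq:bsdi} if also $Y_T=\xi$.
\end{dfn}

Fix $\lambda>0$ and $y_1,\dots,y_N\in H$, and put $f_i:=\rho^2(J_\lambda y_i,\cdot)$ and $\psi_i:=\psi_{\lambda,y_i}$. Lemma \ref{lem:res}(i) can be written as
\begin{equation}\label{eq:basic}
f_i(x)-f_i(p)\ge\rho^2(x,p)+\mu\psi_i(p)\qquad(p=J_\mu x).
\end{equation}
Thus $(f_i,\psi_i)$ is a test pair. For a solution $Y$, the Doob--Meyer decomposition gives
\begin{equation}\label{eq:DM}
df_i(Y_t)=\psi_i(Y_t)\,dt+dM^i_t+dK^i_t,
\end{equation}
where $M^i$ is a continuous martingale and $K^i$ is continuous and nondecreasing. Let
\[
\mathcal N:=\Big\{c=(c_1,\dots,c_N)\in(\R^n)^N\ \Big|\ \textstyle\sum_if_i\,c_i:H\to\R^n\text{ is nonexpansive}\Big\}.
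\]
Definition \ref{dfn:sol} makes no mention of quadratic variation. Nevertheless, it forces the following variance inequality.

\begin{prop}\label{prop:variance}
Let $Y$ be a solution and let $c(t)$ be a continuous process with values in $\mathcal N$. Then, almost surely, for each $k$,
\[
dK^k_t\ge\sum_{i,j}c_i(t)\cdot c_j(t)\,d[M^i,M^j]_t
\]
as measures on $[0,T]$.
\end{prop}
\begin{proof}
Fix $c\in\mathcal N$, $e\in\R^n$ and $\delta>0$. Put $F:=\sum_if_ic_i$ and $\chi(z):=2\delta\sqrt{\delta^2+|z-e|^2}$. Then $|\nabla\chi|\le2\delta$, $\nabla^2\chi\le2I$ and $\nabla^2\chi(e)=2I$. Define
\[
f:=f_k+2\delta\sum_i|c_i|f_i-\chi(F),\qquad
w_i:=\mathbf 1_{i=k}+2\delta|c_i|-c_i\cdot\nabla\chi(F),\qquad
\phi:=\sum_iw_i\psi_i.
\]
We have $\mathbf 1_{i=k}\le w_i\le\mathbf 1_{i=k}+4\delta|c_i|$. Taylor's formula for $\chi$ and the nonexpansivity of $F$ give, for all $x,p\in H$,
\begin{equation}\label{eq:support}
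f(x)-f(p)\ge\sum_iw_i(p)\big(f_i(x)-f_i(p)\big)-\rho^2(x,p).
\end{equation}
If $p$ is the midpoint of $x$ and $x'$, then \eqref{eq:support} and \eqref{eq:CN} yield
\[
\tfrac12f(x)+\tfrac12f(x')-f(p)\ge\Big(\sum_iw_i(p)-1\Big)\rho^2(x,p)\ge0.
\]
So the continuous function $f$ is convex. If instead $p=J_\mu x$, then \eqref{eq:support} and \eqref{eq:basic} yield $f(x)-f(p)\ge\mu\phi(p)$. The regularity and growth requirements are clear, so $(f,\phi)$ is a test pair.

The function $f$ is a smooth function of $f_1,\dots,f_N$ with partial derivatives $w_i$. By \eqref{eq:DM} and It\^o's formula, the finite variation part of $f(Y)-\int\phi(Y)\,dr$ has differential
\[
\sum_iw_i(Y)\,dK^i-\frac12\sum_{i,j}c_i^\top\nabla^2\chi(F(Y))\,c_j\,d[M^i,M^j].
\]
This measure is nonnegative because $Y$ is a solution. For each path, let $\kappa_i$ and $m_{ij}$ be the densities of $dK^i$ and $d[M^i,M^j]$ with respect to $\vartheta:=\sum_i(dK^i+d[M^i])$. Almost surely, for $\vartheta$-almost every $t$, the inequality
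\[
\kappa_k(t)+4\delta\sum_i|c_i|\kappa_i(t)\ge\frac12\sum_{i,j}c_i^\top\nabla^2\chi(F(Y_t))\,c_j\,m_{ij}(t)
\]
holds simultaneously for all rational $e$ and $\delta$ and all $c$ in a countable dense subset of $\mathcal N$. Let $e\to F(Y_t)$ and then $\delta\to0$. We get $\kappa_k(t)\ge\sum_{i,j}c_i\cdot c_j\,m_{ij}(t)$. By continuity this holds for all $c\in\mathcal N$, and in particular for $c=c(t)$.
\end{proof}

The next inequality takes the place of It\^o's formula for the pair $(B,Y)$.

\begin{prop}\label{prop:ito}
Let $Y$ be a solution, $y\in\cC$ and $\lambda,\eps>0$. Suppose that $Q$ controls $J_\lambda\circ y$ at scale $\eps$. Put $W:=W[J_\lambda\circ y]$ and $\Psi:=\Psi_\lambda[y]$. Then
\[
W(B_t,Y_t)-\int_0^t\Big[\big(\tfrac12\Delta W+\Psi\big)(B_r,Y_r)-\tr Q(B_r)\Big]dr
\]
is a submartingale.
\end{prop}
\begin{proof}
We first prove this for a Borel mapping $y$ with finitely many values $y_1,\dots,y_N$. The functions $a_i:=G_\eps\mathbf 1_{\{y=y_i\}}$ are smooth and nonnegative, have bounded derivatives, and sum to $1$. Moreover, $W=\sum_ia_if_i$ and $\Psi=\sum_ia_i\psi_i$. Put
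\[
c_i(x):=\tfrac12Q(x)^{-1/2}\nabla a_i(x).
\]
Taking $\theta=Q(x)^{-1/2}e$ with $|e|=1$ in \eqref{eq:control} shows that $c(x)\in\mathcal N$. Consider the $\R^n$-valued martingales
\[
\Xi:=\sum_i\int c_i(B)\,dM^i,\qquad\Theta:=\int Q(B)^{1/2}\,dB.
\]
By \eqref{eq:DM} and the product rule, the finite variation part of the process in the statement has differential
\begin{align*}
&\sum_ia_i(B)\,dK^i+\sum_{i,\alpha}\partial_\alpha a_i(B)\,d[B^\alpha,M^i]+\tr Q(B)\,dt\\
&\qquad=\sum_ia_i(B)\,dK^i+\sum_\alpha\big(2\,d[\Theta^\alpha,\Xi^\alpha]+d[\Theta^\alpha]\big)
\ \ge\ \sum_\alpha d[\Xi^\alpha+\Theta^\alpha]\ \ge\ 0.
\end{align*}
Here we used $dK^i\ge\sum_\alpha d[\Xi^\alpha]$, which is Proposition \ref{prop:variance}. The process is dominated by a multiple of $1+\sup_t\rho^2(Y_t,o)$, so it is a submartingale.

A mapping $y\in\cC$ has compact range. For $0<\delta\le1$, it is therefore uniformly within $\delta$ of a finitely valued Borel mapping $y'$. Since $Q$ is uniformly positive definite, \eqref{eq:gauss} shows that $(1+C\delta)^2Q$ controls $J_\lambda\circ y'$, with $C$ independent of $\delta$. Replacing $y$ by $y'$ changes $W$, $\Delta W$ and $\Psi$ by at most $C\delta(1+\rho(p,o))$. As $\delta\to0$, the corresponding submartingales converge in $L^1$ to the process in the statement.
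\end{proof}

\section{Products of resolvents and barycenters}

For $u\in\cC$ and $h>0$, let $P_hu(x)$ be the barycenter of the law of $u(x+\sqrt h\,\theta)$ under $\nu$, and put $\Phi_hu:=J_h\circ P_hu$. For a finite, possibly empty, list $\h=(h_1,\dots,h_k)$ of positive numbers, write
\[
\Phi_\h:=\Phi_{h_k}\cdots\Phi_{h_1},\qquad|\h|:=\max_ih_i,\qquad t(\h):=\sum_ih_i.
\]
The empty list gives the identity, with $|\h|=t(\h)=0$.

\begin{lem}\label{lem:basic}
The following hold.
\begin{enumerate}
\item $P_h$ and $\Phi_h$ are nonexpansive on $\cC$ and do not increase Lipschitz constants.
\item $\rho(\Phi_\h u(x),z)\le G_{\sqrt t}\big(\rho(u,z)\big)(x)+t|Az|$ for $u\in\cC$, $z\in\dom A$ and $t=t(\h)$.
\item For Lipschitz $u\in\cC_D$, there is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0^+)=0$ such that $\rho_\infty(\Phi_\h u,u)\le\omega(t(\h))$ for all $\h$.
\end{enumerate}
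\end{lem}
\begin{proof}
Theorem \ref{thm:bar}(iii) and the nonexpansivity of $J_h$ give (i). Together with Lemma \ref{lem:res}(ii), they give (ii) for one step, and the general case follows by iteration. By (ii), the estimate in (iii) holds with
\[
\omega(t):=\Lip(u)\sqrt{nt}+\sup_x\inf_{z\in\dom A}\big(2\rho(u(x),z)+t|Az|\big).
\]
This tends to $0$ with $t$ because the range of $u$ is a compact subset of $D$.
\end{proof}

We now come to the main estimate. Its constant involves $A$ only through $|Ao|$, which is why no growth condition on $A$ will be needed.

\begin{prop}\label{prop:step}
Let $L\ge1$, let $u\in\cC$ be $L$-Lipschitz with $\rho(u,o)\le L$, and let $0<h\le\eps^4\le1$. Put $v:=\Phi_hu$. Then there is a field $Q$ that controls $v$ at scale $\eps$ and satisfies, at every $(x,p)\in\R^n\times H$,
\[
\frac{W[u]-W[v]}h+\frac12\Delta W[v]+\Psi_h[P_hu]\ \ge\ \tr Q-C\big(1+\rho^2(p,o)\big)\frac{h^{1/4}}\eps .
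\]
The constant $C$ depends only on $n$, $L$ and $|Ao|$.
\end{prop}
\begin{proof}
Put $\delta:=h^{1/4}\le\eps$, $\tilde u:=P_hu$ and $\bar u:=P_{\delta^2}u$. Define
\[
V(x):=\int\rho^2\big(u(x+\sqrt h\,\theta),\tilde u(x)\big)\,d\nu(\theta),\qquad
r:=\rho(\tilde u,v),\qquad b:=\sqrt{G_\eps(r^2)}.
\]
By Theorem \ref{thm:bar}, we have $V\le Ch$, $\rho(u,\tilde u)\le C\sqrt h$ and $\rho(u,\bar u)\le C\delta$.

\emph{Step 1: the differential of $\bar u$.} Let $q$ be the periodic matrix field given by Lemma \ref{lem:diff} for $\bar u$. Put
\[
\sigma(x,\theta):=\frac1{2\sqrt h}\,G_\delta\Big(\rho\big(u(\cdot+\sqrt h\,\theta),u(\cdot-\sqrt h\,\theta)\big)\Big)(x)\le L|\theta|.
\]
Jensen's inequality, the triangle inequality through $\tilde u$, and the symmetry of $\nu$ give $\int\sigma^2\,d\nu\le G_\delta V/h$.

For nonexpansive $\ell:H\to\R$, the function $w:=G_\delta(\ell\circ u)$ satisfies $|\nabla^2w|\le C/\delta$. Comparing $\partial_\theta w(x)$ with the central difference quotient of step $\sqrt h=\delta^2$, we obtain $|\partial_\theta w(x)|\le\sigma(x,\theta)+C\delta|\theta|^2$. Hence, for $s>0$,
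\[
s^{-1}|w(x+s\theta)-w(x)|\le\sigma(x,\theta)+C(\delta+s/\delta)|\theta|^2.
\]
The bound is uniform in $\ell$. By Theorem \ref{thm:bar}(iii) and duality, it also bounds $s^{-1}\rho(\bar u(x+s\theta),\bar u(x))$. Let $s\to0$, square, and integrate against $\nu$. This gives $\tr q\le G_\delta V/h+C\delta$ almost everywhere. Since $G_\eps$ and $G_\delta$ commute and $G_\eps V/h$ is $C/\eps$-Lipschitz,
\begin{equation}\label{eq:trace}
\tr G_\eps q\le G_\eps V/h+C\delta/\eps.
\end{equation}

\emph{Step 2: the field $Q$.} For nonexpansive $\ell$, we have $|\partial_\theta(\ell\circ\bar u)|^2\le\theta^\top q\theta$ almost everywhere, and $|\ell\circ v-\ell\circ\bar u|\le r+C\delta$. By \eqref{eq:gauss},
\[
|\partial_\theta G_\eps(\ell\circ v)|\le\sqrt{\theta^\top(G_\eps q)\theta}+C_1|\theta|(b+\delta)/\eps
\]
with a constant $C_1>0$. The left side is also at most $L|\theta|$, so its square is at most $\theta^\top Q\theta$, where
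\[
Q:=G_\eps q+2LC_1\eps^{-1}(b+\delta)I.
\]
Thus $Q$ controls $v$. By \eqref{eq:trace},
\begin{equation}\label{eq:traceQ}
\tr Q\le G_\eps V/h+C(b+\delta)/\eps.
\end{equation}

\emph{Step 3: the inequality.} Theorem \ref{thm:bar}(i) and the definition of $\psi$ give
\[
G_{\sqrt h}\big(\rho^2(u,p)\big)\ge V+\rho^2(\tilde u,p)=V+r^2+\rho^2(v,p)-h\psi_{h,\tilde u}(p).
\]
Applying $G_\eps$, we get
\begin{equation}\label{eq:smoothed}
G_{\sqrt h}W[u]\ge G_\eps V+b^2+W[v]-h\Psi_h[\tilde u].
\end{equation}
Let $\kappa:=1+\rho(p,o)$. The mappings $u$ and $v$ take values in the ball of radius $L+|Ao|$ about $o$, on which $\rho^2(\cdot,p)$ is $C\kappa$-Lipschitz. Also $\rho(u,v)\le r+C\sqrt h$. Taylor's formula and \eqref{eq:gauss} therefore yield
\[
G_{\sqrt h}W[u]\le W[u]+\frac h2\Delta W[u]+\frac{C\kappa h^2}{\eps^3},\qquad
|\Delta W[u]-\Delta W[v]|\le\frac{C\kappa(b+\sqrt h)}{\eps^2}.
\]
Combining these with \eqref{eq:traceQ} and \eqref{eq:smoothed}, we obtain
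\[
\frac{W[u]-W[v]}h+\frac12\Delta W[v]+\Psi_h[\tilde u]-\tr Q
\ge\frac{b^2}h-\frac{C\kappa b}{\eps^2}-C\kappa\Big(\frac h{\eps^3}+\frac{\sqrt h}{\eps^2}+\frac\delta\eps\Big).
\]
The first two terms on the right sum to at least $-C^2\kappa^2h/(4\eps^4)$. Each of $h/\eps^4$, $h/\eps^3$ and $\sqrt h/\eps^2$ is at most $\delta/\eps$, and the assertion follows.
\end{proof}

\begin{thm}\label{thm:periodic}
For $u\in\cC_D$ and $t\ge0$, there is $S(t)u\in\cC_D$ such that $\Phi_{\h^k}u^k\to S(t)u$ in $\cC$ whenever $u^k\to u$ in $\cC$, $|\h^k|\to0$ and $t(\h^k)\to t$. Each $S(t)$ is nonexpansive, $S(0)$ is the identity, and $(t,u)\mapsto S(t)u$ is continuous.
\end{thm}
\begin{proof}
Suppose first that $u$ is Lipschitz. Take two lists $(h_i)$ and $(h'_j)$ with steps at most $h\le1$ and partial sums $t_i,t'_j\le t+1$. Let $u_i$ and $u'_j$ be the corresponding iterates of $u_0=u'_0=u$. By Lemma \ref{lem:basic}, they satisfy the hypotheses of Proposition \ref{prop:step} with a common $L$. Take $\eps:=h^{1/12}$ and set
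\[
w_{ij}(x,y):=\iint\rho^2\big(u_i(x+\eps\theta),u'_j(y+\eps\theta')\big)\,d\nu(\theta)\,d\nu(\theta').
\]
Minkowski's inequality gives
\begin{equation}\label{eq:diag}
\Big|\sqrt{w_{ij}(x,x)}-\rho(u_i(x),u'_j(x))\Big|\le2L\sqrt n\,\eps.
\end{equation}

Let $i,j\ge1$, and let $Q$ and $Q'$ be the fields that Proposition \ref{prop:step} provides for $u_i$ and $u'_j$. Apply its inequality to $u_i$ with $p=u'_j(y+\eps\theta')$, and integrate in $\theta'$. Do the same with the roles exchanged, and add. The terms containing $\psi$ have a nonpositive sum by Lemma \ref{lem:res}(i). Hence
\[
\frac{w_{i-1,j}-w_{ij}}{h_i}+\frac{w_{i,j-1}-w_{ij}}{h'_j}+\frac12(\Delta_x+\Delta_y)w_{ij}\ge\tr Q(x)+\tr Q'(y)-Ch^{1/6}.
\]
By \eqref{eq:control}, the function $\partial_\alpha W[u_i](x,\cdot)$ is $2\sqrt{Q_{\alpha\alpha}(x)}$-Lipschitz. Since $Q'$ controls $u'_j$,
\[
|\partial_{x_\alpha}\partial_{y_\alpha}w_{ij}|\le2\sqrt{Q_{\alpha\alpha}(x)Q'_{\alpha\alpha}(y)}\le Q_{\alpha\alpha}(x)+Q'_{\alpha\alpha}(y).
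\]
So the periodic functions $z_{ij}(x):=w_{ij}(x,x)$ satisfy
\[
\frac{z_{i-1,j}-z_{ij}}{h_i}+\frac{z_{i,j-1}-z_{ij}}{h'_j}+\frac12\Delta z_{ij}\ge-Ch^{1/6}.
\]
Evaluate this at a maximum point of $z_{ij}$. With $a_{ij}:=\max z_{ij}$, we get
\begin{equation}\label{eq:double}
\frac{a_{ij}-a_{i-1,j}}{h_i}+\frac{a_{ij}-a_{i,j-1}}{h'_j}\le Ch^{1/6}.
\end{equation}

Given $\beta>0$, choose $\Lambda\ge0$ with $2\omega(s)^2\le\beta+\Lambda s^2$ on $[0,t+1]$, where $\omega$ is from Lemma \ref{lem:basic}. The numbers
\[
b_{ij}:=\beta+8nL^2\eps^2+\Lambda\big[(t_i-t'_j)^2+h(t_i+t'_j)\big]+Ch^{1/6}t_i
\]
satisfy the reverse of \eqref{eq:double}, since for them the left side equals $\Lambda(2h-h_i-h'_j)+Ch^{1/6}$. By \eqref{eq:diag}, $a_{ij}\le b_{ij}$ when $ij=0$. Induction on $i+j$ gives $a_{ij}\le b_{ij}$ throughout. Using \eqref{eq:diag} again,
\[
\rho_\infty^2(u_i,u'_j)\le2\beta+2\Lambda\big[(t_i-t'_j)^2+2h(t+1)\big]+C'h^{1/6}.
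\]
As $\beta$ is arbitrary, $(\Phi_{\h^k}u)$ is a Cauchy sequence, and its limit depends only on $u$ and $t$. The limit lies in $\cC_D$.

For any $u\in\cC_D$, the mappings $P_su$ lie in $\cC_D$ because $D$ is convex. They are Lipschitz by \eqref{eq:gauss} and Theorem \ref{thm:bar}(iii), and they tend to $u$ as $s\to0$. Since all $\Phi_\h$ are nonexpansive, the convergence extends to all $u\in\cC_D$ and all $u^k\to u$, and $S(t)$ is nonexpansive. Empty lists give $S(0)u=u$.

Finally, let $(t^k,u^k)\to(t,u)$ with $u^k\in\cC_D$. Choose $\h^k$ with $t(\h^k)=t^k$, $|\h^k|\le1/k$ and $\rho_\infty(\Phi_{\h^k}u^k,S(t^k)u^k)\le1/k$. The convergence just proved gives $S(t^k)u^k\to S(t)u$.
\end{proof}

\section{Existence and uniqueness of solutions}

We first compare an arbitrary solution with the mappings constructed in the previous section.

\begin{prop}\label{prop:compare}
Let $Y$ be a solution, $u\in\cC_D$ and $0\le s\le t\le T$. Then, almost surely,
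\[
\rho^2\big(Y_s,(S(t-s)u)(B_s)\big)\le\E\big[\rho^2(Y_t,u(B_t))\mid\F_s\big].
\]
\end{prop}
\begin{proof}
We may assume that $s<t$ and, by density, that $u$ is Lipschitz. Fix $\Gamma\in\F_s$, $\eps\in(0,1]$, and an integer $N$ with $h:=(t-s)/N\le\eps^4$. For $0\le j\le N$ and $r\in[s,t]$, put
\[
u_j:=\Phi_h^ju,\qquad m_j(r):=\E\big[\mathbf 1_\Gamma W[u_j](B_r,Y_r)\big],\qquad a(r):=\E\big[\mathbf 1_\Gamma\rho^2(u(B_r),Y_r)\big].
\]
The functions $m_j$ and $a$ are continuous by dominated convergence. The constants below do not depend on $N$ or $\eps$. By Propositions \ref{prop:ito} and \ref{prop:step}, with $\delta:=Ch^{1/4}/\eps$, the function
\begin{equation}\label{eq:mj}
r\mapsto m_j(r)-\int_s^r\Big(\frac{m_j-m_{j-1}}h-\delta\Big)
\end{equation}
is nondecreasing for $1\le j\le N$.

The $u_j$ are uniformly bounded and uniformly Lipschitz, so
\begin{equation}\label{eq:unsmooth}
\big|W[u_j](x,p)-\rho^2(u_j(x),p)\big|\le C\eps(1+\rho(p,o)).
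\end{equation}
Together with Lemma \ref{lem:basic}(iii), this gives $m_0\le a+C\eps$ and $m_j(t)\le a(t)+C\eps+C\omega(jh)$. Given $\beta>0$, choose $\Lambda\ge0$ such that both $a(t-\tau)-a(t)$ and $C\omega(\tau)$ are at most $\beta+\Lambda\tau^2$ for $0\le\tau\le t-s$. Define
\[
b_j(r):=a(t)+C\eps+\beta+\Lambda\big[(t-r-jh)^2+jh^2\big]+\delta(t-r),\qquad d_j:=m_j-b_j.
\]
Then $d_0\le0$, $d_j(t)\le0$, and $b_j'=(b_j-b_{j-1})/h-\delta$.

Suppose that $d_{j-1}\le0$. By \eqref{eq:mj}, $d_j(r)-h^{-1}\int_s^rd_j$ is nondecreasing. If $d_j$ were positive at some point, it would therefore remain positive up to $t$, contradicting $d_j(t)\le0$. By induction $d_N\le0$. In view of \eqref{eq:unsmooth},
\[
\E\big[\mathbf 1_\Gamma\rho^2(u_N(B_s),Y_s)\big]\le a(t)+C'\eps+\beta+(\Lambda h+\delta)T.
\]
Let $N\to\infty$ and use Theorem \ref{thm:periodic}. Then let $\eps,\beta\to0$. Since $\Gamma$ is arbitrary, the assertion follows.
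\end{proof}

Let $\mathcal X$ be the space of $\F^B_T$-measurable $D$-valued random variables $\xi$ with $\E\rho^2(\xi,o)<\infty$, equipped with the $L^2$ metric. We call $\xi$ \emph{cylindrical} if
\[
\xi=U(B_{\tau_1},\dots,B_{\tau_m}),\qquad0=\tau_0<\tau_1<\dots<\tau_m=T,
\]
where $U:(\R^n)^m\to D$ is continuous and periodic in each variable, with some common period.

\begin{lem}\label{lem:dense}
Cylindrical variables are dense in $\mathcal X$.
\end{lem}
\begin{proof}
It suffices to approximate a variable with finitely many values $z_1,\dots,z_N\in D$. By martingale convergence along dyadic times, we may assume that it equals $z_i$ when $(B_{\tau_1},\dots,B_{\tau_m})\in E_i$, where $(E_i)$ is a Borel partition. Choose compact sets $E'_i\subset E_i$ whose union has probability close to $1$. For a sufficiently large period, there is a continuous periodic partition of unity $(a_i)$ with $a_i=1$ on $E'_i$. Put $U:=\bary\sum_ia_i\delta_{z_i}$. By Theorem \ref{thm:bar}, $U$ is continuous and $D$-valued, equals $z_i$ on $E'_i$, and satisfies $\rho(U,o)\le\max_i\rho(z_i,o)$. It gives the required approximation.
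\end{proof}

For a partition $\pi=\{0=t_0<\dots<t_k=T\}$ with mesh $|\pi|$, define $Y^\pi=Y^\pi(\xi)$ backwards by
\begin{equation}\label{eq:scheme}
Y^\pi_T:=\xi,\qquad Y^\pi_{t_i}:=J_{t_{i+1}-t_i}\bary\big(Y^\pi_{t_{i+1}}\mid\F_{t_i}\big).
\end{equation}
We can now prove our main result.

\begin{thm}\label{thm:main}
Let $A$ be a monotone vector field with the surjectivity condition on a complete $\CAT(0)$ space $H$. Let $\xi$ be a square integrable, $\F^B_T$-measurable random variable with values in $\overline{\dom A}$. Then the following hold.
\begin{enumerate}
\item Up to indistinguishability, there is exactly one solution $Y$ with $Y_T=\xi$. It is $(\F^B_t)$-adapted and takes values in $\overline{\dom A}$.
\item $\E\max_{t\in\pi}\rho^2(Y^\pi_t,Y_t)\to0$ as $|\pi|\to0$.
\item If $Y'$ is the solution for another such terminal value, then $\rho(Y,Y')$ is a submartingale.
\end{enumerate}
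\end{thm}
\begin{proof}
By Theorem \ref{thm:bar}(iii) and backward induction,
\begin{equation}\label{eq:contract}
\rho\big(Y^\pi_t(\xi),Y^\pi_t(\xi')\big)\le\E[\rho(\xi,\xi')\mid\F_t]\qquad(t\in\pi).
\end{equation}
By Doob's inequality, the maximum over $t$ of the left side has second moment at most $4\E\rho^2(\xi,\xi')$.

\emph{Step 1: convergence for cylindrical data.} Let $\xi=U(B_{\tau_1},\dots,B_{\tau_m})$. Put $U_m:=U$ and, for $j=m,\dots,2$,
\[
U_{j-1}(x_1,\dots,x_{j-1}):=\big(S(\tau_j-\tau_{j-1})U_j(x_1,\dots,x_{j-1},\cdot)\big)(x_{j-1}).
\]
Define
\begin{equation}\label{eq:cyl}
Y_t(\xi):=\big(S(\tau_j-t)U_j(B_{\tau_1},\dots,B_{\tau_{j-1}},\cdot)\big)(B_t)\qquad(\tau_{j-1}\le t\le\tau_j).
\end{equation}
The formulas agree at common endpoints. By Theorem \ref{thm:periodic}, they define a bounded, continuous, $(\F^B_t)$-adapted process in $D$.

Let $\tau^\pi_j$ be the first point of $\pi$ not less than $\tau_j$. These points are distinct when $|\pi|$ is small, and $\xi^\pi:=U(B_{\tau^\pi_1},\dots,B_{\tau^\pi_m})$ tends to $\xi$ in $\mathcal X$. The increments of $B$ are Gaussian and independent of the past. Hence $Y^\pi(\xi^\pi)$ is given at the points of $\pi$ by the same formulas, with $\tau_j$ replaced by $\tau_j^\pi$ and each $S$ replaced by the product of the $\Phi_h$ over the intervening steps.

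Call the resulting mappings $U_j^\pi$. Theorem \ref{thm:periodic}, compactness of the period torus and backward induction show that $U_j^\pi\to U_j$ uniformly. The same theorem then shows, along each continuous path of $B$, that $Y^{\pi^k}_{t^k}(\xi^{\pi^k})\to Y_t(\xi)$ whenever $|\pi^k|\to0$ and $\pi^k\ni t^k\to t$. Thus $\max_{t\in\pi}\rho(Y^\pi_t(\xi^\pi),Y_t(\xi))\to0$. This quantity is uniformly bounded by Lemma \ref{lem:basic}(ii). Dominated convergence and \eqref{eq:contract} give the convergence in (ii).

\emph{Step 2: general data.} For cylindrical $\xi$ and $\xi'$, pass to the limit in \eqref{eq:contract} along partitions containing $t$. With Doob's inequality, we get
\begin{equation}\label{eq:limit}
\rho(Y_t(\xi),Y_t(\xi'))\le\E[\rho(\xi,\xi')\mid\F_t],\qquad
\E\sup_t\rho^2(Y_t(\xi),Y_t(\xi'))\le4\E\rho^2(\xi,\xi').
\end{equation}
By Lemma \ref{lem:dense} and completeness, $\xi\mapsto Y(\xi)$ extends to $\mathcal X$, and \eqref{eq:limit} persists. Each $Y(\xi)$ is continuous, $(\F^B_t)$-adapted and $D$-valued. It ends at $\xi$ and satisfies $\E\sup_t\rho^2(Y_t(\xi),o)<\infty$. Since \eqref{eq:contract} is uniform in $\pi$, the convergence in (ii) also extends to $\mathcal X$.

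\emph{Step 3: $Y=Y(\xi)$ is a solution.} Let $(f,\phi)$ be a test pair. Jensen's inequality and \eqref{eq:test} give
\[
\E\big[f(Y^\pi_{t_{i+1}})\mid\F_{t_i}\big]\ge f(Y^\pi_{t_i})+(t_{i+1}-t_i)\phi(Y^\pi_{t_i}).
\]
Fix $s<t$ and $\Gamma\in\F_s$. Choose partitions containing $s$ and $t$, with mesh tending to $0$, for which the $L^2$ norms of $\max_{r\in\pi}\rho(Y^\pi_r,Y_r)$ are summable. Multiply the inequality by $\mathbf 1_\Gamma$, take expectations, and sum over $s\le t_i<t$. The paths of $Y$ are compact, and $f$ and $\phi$ are continuous with at most quadratic growth. Dominated convergence therefore yields
\[
\E\Big[\mathbf 1_\Gamma\Big(f(Y_t)-f(Y_s)-\int_s^t\phi(Y_r)\,dr\Big)\Big]\ge0.
\]

\emph{Step 4: uniqueness.} Let $Z$ be any solution and let $\xi'$ be cylindrical, with $U_j$ and $\tau_j$ as in Step 1. Proposition \ref{prop:compare} remains valid when $u$ is an $\F_s$-measurable random element of $\cC_D$ with finitely many values. By uniform approximation, it is valid when $u$ ranges over a compact subset of $\cC_D$. Apply it to $Z$ with $t=\tau_j$, $s\in[\tau_{j-1},\tau_j]$ and $u=U_j(B_{\tau_1},\dots,B_{\tau_{j-1}},\cdot)$. Using \eqref{eq:cyl} and backward induction on $j$, we obtain
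\[
\E\rho^2(Z_s,Y_s(\xi'))\le\E\rho^2(Z_T,\xi')\qquad(0\le s\le T).
\]
If $Z_T=\xi$, let $\xi'\to\xi$. Then $Z_s=Y_s(\xi)$ almost surely for each $s$, and continuity completes the proof of (i).

Finally, the restrictions of $Y$ and $Y'$ to $[0,t]$ are the unique solutions with terminal values $Y_t$ and $Y'_t$. The first inequality of \eqref{eq:limit}, applied on $[0,t]$, gives (iii).
\end{proof}

\begin{rmk}
The uniqueness proof uses only test pairs in which $f$ is a smooth function of finitely many squared distances. On a separable Hilbert space or an Hadamard manifold, such an $f$ is smooth. Let $Z$ be a classical solution there, that is, a continuous semimartingale whose (Levi-Civita) drift is $\eta_t\,dt$ with $\eta_t\in AZ_t$. Assume that $\E\sup_t\rho^2(Z_t,o)<\infty$ and $Z_T\in\mathcal X$. It\^o's formula shows that $Z$ passes these tests, so $Z$ is the solution of Theorem \ref{thm:main}.
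\end{rmk}

Following Darling \cite{Darling}, call a continuous adapted process $Y$ a \emph{martingale} if $f(Y)$ is a submartingale for every Lipschitz convex function $f:H\to\R$.

\begin{cor}\label{cor:darling}
In a complete $\CAT(0)$ space, every square integrable $\F^B_T$-measurable random variable is the terminal value of exactly one martingale. The distance between two such martingales is a submartingale.
\end{cor}
\begin{proof}
Take $Ap=\{0_p\}$, so that $J_\lambda$ is the identity, $D=H$, and \eqref{eq:test} means $\phi\le0$. Every solution is then a martingale.

Conversely, let $Y$ be a martingale with square integrable terminal value. Doob's inequality for $\rho(Y,o)$ gives $\E\sup_t\rho^2(Y_t,o)<\infty$. Let $(f,\phi)$ be a test pair. Since $f$ is convex and bounded on the unit ball about $o$, we have $f\ge-C(1+\rho(\cdot,o))$. For large $k$, the functions $\inf_y(f(y)+k\rho(\cdot,y))$ are therefore finite and Lipschitz, and they increase to $f$. They are convex because $\rho$ is jointly convex. By monotone convergence $f(Y)$ is a submartingale, so $Y$ is a solution. Now apply Theorem \ref{thm:main}.
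\end{proof}

\section{The generation of a reaction--diffusion semigroup}

Let $b:\R^d\to\R^d$ and $\sigma:\R^d\to\R^{d\times n}$ be Lipschitz, and let $X^x$ be the strong solution of
\[
dX_t=b(X_t)\,dt+\sigma(X_t)\,dB_t,\qquad X_0=x.
\]
Its generator $\mathcal L=\frac12\tr(\sigma\sigma^\top\nabla^2)+b\cdot\nabla$ may be degenerate and nonsymmetric. For a bounded continuous mapping $u:\R^d\to H$, let $\Pi_hu(x)$ be the barycenter of the law of $u(X^x_h)$.

\begin{dfn}
A continuous mapping $U:[0,\infty)\times\R^d\to H$, bounded on each set $[0,T]\times\R^d$, \emph{solves} $\partial_tU\in\mathcal LU-AU$ if
\begin{equation}\label{eq:pde}
f(U(t,x))+\E\int_0^s\phi\big(U(t-r,X^x_r)\big)\,dr\le\E f\big(U(t-s,X^x_s)\big)
\end{equation}
for all test pairs $(f,\phi)$, all $x\in\R^d$ and all $0\le s\le t$.
\end{dfn}

This is the integrated form of $(\partial_t-\mathcal L)f(U)+\phi(U)\le0$. It is modeled on Ishihara's description of harmonic maps by convex functions \cite{Ishihara}.

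\begin{thm}\label{thm:semigroup}
Let $H$ and $A$ be as in Theorem \ref{thm:main}, and let $u:\R^d\to\overline{\dom A}$ be bounded and continuous. Then the limit
\[
\mathcal S(t)u(x):=\lim_{k\to\infty}\big(J_{t/k}\Pi_{t/k}\big)^ku(x)
\]
exists for all $t>0$ and $x\in\R^d$. With $\mathcal S(0)u:=u$, the mapping $U(t,x):=\mathcal S(t)u(x)$ is the unique solution of $\partial_tU\in\mathcal LU-AU$ with initial value $u$. Moreover, $\mathcal S(s+t)=\mathcal S(s)\mathcal S(t)$, and for two such initial values,
\begin{equation}\label{eq:dominate}
\rho\big(\mathcal S(t)u(x),\mathcal S(t)u'(x')\big)\le\E\rho\big(u(X^x_t),u'(X^{x'}_t)\big).
\end{equation}
In particular, each $\mathcal S(t)$ is nonexpansive in the uniform metric.
\end{thm}
\begin{proof}
Let $Y$ be the solution on $[0,t]$ with $Y_t=u(X^x_t)$. By the Markov property, the value $Y^\pi_s$ of the scheme \eqref{eq:scheme} is obtained by applying to $u$ the operators $J_h\Pi_h$ for the steps after $s$, and evaluating at $X^x_s$. At $s=0$ these values are deterministic. Theorem \ref{thm:main}(ii) thus shows that the products converge pointwise along all partitions with vanishing mesh, and that $\mathcal S(t)u(x)=Y_0$. Using partitions that contain $s$, we also get
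\begin{equation}\label{eq:FK}
Y_s=U(t-s,X^x_s)\quad\text{almost surely}.
\end{equation}

Inequality \eqref{eq:dominate} follows from \eqref{eq:limit}. As in Lemma \ref{lem:basic}(ii),
\begin{equation}\label{eq:bound}
\rho(U(t,x),z)\le\E\rho(u(X^x_t),z)+t|Az|\qquad(z\in\dom A).
\end{equation}
As $x'\to x$, the process $X^{x'}$ tends to $X^x$ in probability, uniformly on bounded time intervals. By \eqref{eq:dominate} and \eqref{eq:bound}, the $D$-valued mappings $U(t,\cdot)$ with $t\le T$ are therefore equicontinuous at each point and uniformly bounded. Uniqueness on $[0,s]$ and \eqref{eq:FK} now give $\mathcal S(t)u=\mathcal S(s)\mathcal S(t-s)u$.

Put $e_h(y):=\rho(U(h,y),u(y))$. By \eqref{eq:bound},
\[
e_h(y)\le\E\rho(u(X^y_h),u(y))+\inf_{z\in\dom A}\big(2\rho(u(y),z)+h|Az|\big).
\]
So $e_h\to0$ boundedly and locally uniformly as $h\to0$. The semigroup law and \eqref{eq:dominate} give $\rho(U(t+h,x),U(t,x))\le\E e_h(X^x_t)$. This tends to $0$ uniformly in $t\le T$, since the laws of these $X^x_t$ are tight. Hence $U$ is jointly continuous.

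Taking expectations in Definition \ref{dfn:sol} and using \eqref{eq:FK} gives \eqref{eq:pde}. Conversely, let $U'$ be any solution with initial value $u$. By \eqref{eq:pde} and the Markov property, $s\mapsto U'(t-s,X^x_s)$ is a solution in the sense of Definition \ref{dfn:sol} with terminal value $u(X^x_t)$. Theorem \ref{thm:main}(i) gives $U'(t,x)=Y_0=U(t,x)$.
\end{proof}

\begin{rmk}
When $b$ and $\sigma$ vanish, $\Pi_h$ is the identity and the limit is the exponential formula of \cite[Theorem 5.2]{CKK}. Theorem \ref{thm:semigroup} then characterizes each trajectory of that semigroup as the only continuous curve $U$ with the given initial point for which $f(U(t))+\int_0^t\phi(U(r))\,dr$ is nonincreasing for every test pair.
\end{rmk}

\section*{Conclusions}

We have shown that a monotone vector field with the surjectivity condition defines a well-posed backward stochastic problem in any complete $\CAT(0)$ space, for square integrable Brownian terminal values in $\overline{\dom A}$ (Theorem \ref{thm:main}). Convex test functions suffice for uniqueness because they imply a variance inequality (Proposition \ref{prop:variance}). This gives uniqueness of Darling martingales with such terminal values (Corollary \ref{cor:darling}), and a generation theorem for reaction--diffusion systems that need not have an energy (Theorem \ref{thm:semigroup}).

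Our arguments leave two questions unanswered.
\begin{enumerate}[label=Q\arabic*.]
\item Is a continuous solution in an arbitrary complete $\CAT(0)$ space determined by its terminal value when that value is not a Brownian functional?
\item Under which integrability conditions does Theorem \ref{thm:main} extend to random monotone vector fields, in the sense of \cite{Pischke}, that depend only measurably on time?
\end{enumerate}

\end{document}
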